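\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\mA}{{\bf A}}
\newcommand{\vb}{{\bf b}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vg}{{\bf g}}
\newcommand{\vh}{{\bf h}}
\newcommand{\vp}{{\bf p}}
\newcommand{\vq}{{\bf q}}
\newcommand{\vr}{{\bf r}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vz}{{\bf z}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cN}{{\cal N}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{An Elementary Proof of Random Uniform Tessellations for Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-bit compressed sensing (CS) records only the signs of linear measurements. The tessellation theorem of Tai, Hsieh, and Lu bounds the directional error of an effectively sparse estimate by the fraction of noisy signs that it fails to reproduce. As printed, the theorem is false: a factor $\pi$ is missing, and $\log(n/s)$ must be read as $\log(en/s)$. We give a short, self-contained proof of the corrected theorem, using $O(\delta^{-4}s\log(en/s))$ measurements for accuracy $\delta$. The proof rounds the signal to a coarse and a fine net by Maurey's sampling argument, and treats the fine rounding error as additional noise. Its only tail estimates are for binomial and chi-square variables. The result is two-sided, tolerates more noise than the original, and needs neither of its side conditions.
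\end{abstract}

\section{Introduction}
Compressed sensing (CS) exploits sparsity to recover a signal from few linear measurements. One-bit CS \cite{BB} stores only the sign of each measurement, and the hybrid CS of Tai, Hsieh, and Lu \cite{THL} uses linear and binary measurements side by side. The binary measurements of $\vx\in\bR^n$ are
\begin{equation}
\vy=\sign(\mA\vx+\ve)\in\{\pm1\}^m, \label{eq:model}
\end{equation}
where $\mA\in\bR^{m\times n}$ is Gaussian and $\ve$ is an error vector. A contaminated signal $\tilde\vx=\vx+\vu$ corresponds to $\ve=\mA\vu$. The signals of interest are the effectively $s$-sparse ones, which form the set
\[
\cK_{n,s}=\{\vx\in\bR^n:\|\vx\|_1\le\sqrt s\,\|\vx\|_2\}.
\]

The algorithms of \cite{THL} rank estimates by how many entries of $\vy$ they reproduce. This rule rests on the fundamental theorem of that paper, \cite[Theorem 4]{THL}, according to which an estimate in $\cK_{n,s}$ that reproduces most entries points nearly in the direction of $\vx$. In this study, we correct the statement of that theorem and give it an elementary proof. Theorems 5 and 6 of \cite{THL}, which concern the algorithms, are not treated here.

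\subsection{Related Works}
Earlier tessellation results fall into three groups. The first covers only exactly sparse signals \cite{JLBB,BL}. The second covers effectively sparse signals, but only pairs with identical measurements; see \cite{PV13} and \cite[Theorem 3.1]{PV14}.

The third compares Hamming and angular distances, up to an error $\delta$, for all pairs in an arbitrary subset of the sphere. For a set of Gaussian mean width $w$, Plan and Vershynin \cite[Theorem 1.2]{PV14} use $O(\delta^{-6}w^2)$ measurements. Oymak and Recht \cite{OR} use $O(\delta^{-4}\log(1/\delta)w^2)$, and remove the logarithm by adding a sketching step. Theirs is the closest work and the simplest earlier proof that we know. It obtains a net from Sudakov's inequality. It then controls \emph{all} residuals between the set and the net, through order statistics, Slepian's lemma, and Gaussian concentration. Its application to $\cK_{n,s}$ also requires an estimate of $w$. Lower bounds appear in \cite{DS,CMY}; we do not claim that the exponent $4$ is optimal.

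For noise, \cite{THL} follows \cite{BFNPW} and moves $\ve$ into the signal by the $\ell_1$-quotient property. It then cites a tessellation theorem, which carries the main difficulty.

Several ideas below are borrowed. The sampling argument is Maurey's \cite{Pisier}, and its use with data-dependent norms is familiar from margin bounds in learning theory \cite{SFBL,Zhang}. Discarding the hyperplanes that pass close to a net point is the device of \cite{PV14,OR,DM}. Using a better tail bound at a finer scale is a two-step form of chaining, which \cite{OR} applies to structured sets.

\subsection{Contributions}
Our contributions are as follows.
\begin{itemize}
\item \textbf{Elementary proof}: We choose the net points after $\mA$ is drawn, so only \emph{one} residual per signal has to be small. Bounded column norms suffice for this. No mean width, Gaussian comparison or concentration theorem, restricted isometry, or empirical process theory is needed. The method is specific to $\ell_1$-bounded signals, whereas \cite{PV14,OR} cover arbitrary sets.
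\item \textbf{One argument for rounding and noise}: The residual is added to $\ve$, and a single count handles both. The quotient property is not needed.
\item \textbf{Corrected and stronger statement}: We show that two corrections to \cite[Theorem 4]{THL} are unavoidable. We prove the corrected theorem with its original exponent $\delta^{-4}$, a smaller failure probability, and a larger admissible noise level.
\end{itemize}

\subsection{Organizations}
Sec.~\ref{sec:pre} collects the tools. Sec.~\ref{sec:main} states the theorem and compares it with the printed version, and Sec.~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Preliminaries}
\label{sec:pre}
\subsection{Notations}
Throughout, $1\le s\le n$, logarithms are natural, $L=\log(en/s)\ge1$, and $\sign(0)=1$. The standard basis of $\bR^n$ is $\vb_1,\dots,\vb_n$, and $[\vv]_i$ is the $i$th entry of $\vv$. The matrix $\mA$ has rows $\vg_i/\sqrt m$, where $\vg_1,\dots,\vg_m$ are independent standard normal vectors in $\bR^n$.

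We write $d_H$ for the fraction of entries in which two sign vectors differ, and $\theta(\vv,\vz)\in[0,\pi]$ for the angle between nonzero vectors. Put
\begin{align*}
d(\vv,\vz)&=\theta(\vv,\vz)/\pi,\\
d_{\mA}(\vv,\vz)&=d_H(\sign(\mA\vv),\sign(\mA\vz)).
\end{align*}
Both $d$ and $d_H$ obey the triangle inequality. If $\|\vx\|_2=1$ and $\|\vx-\vz\|_2\le\eps<1$, then $\theta(\vx,\vz)\le\arcsin\eps$, and hence
\begin{equation}
d(\vx,\vz)\le\eps/2. \label{eq:angle}
\end{equation}

\subsection{Basic Properties of Random Matrices}
The first lemma follows by projecting $\vg_i$ onto a plane containing the two vectors.

\textit{Lemma 1 (Separation probability \cite{GW}): For nonzero $\vv,\vz\in\bR^n$,}
\[
\bP\{\sign\ip{\vg_i,\vv}\ne\sign\ip{\vg_i,\vz}\}=d(\vv,\vz).
\]

\textit{Lemma 2 (Tail bounds): Let $X$ be binomial with $m$ trials and success probability $\rho$, and let $\eps>0$.}
\begin{itemize}
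\item[(a)] \textit{$\bP\{|X/m-\rho|>\eps\}\le2\exp(-2\eps^2m)$.}
\item[(b)] \textit{If $\rho\le3\eps$, then $\bP\{X>8\eps m\}\le\exp(-2\eps m)$.}
\item[(c)] \textit{For each $j$, $\bP\{\|\mA\vb_j\|_2>2\}\le\exp(-m/2)$.}
\end{itemize}

Part (a) is Hoeffding's inequality \cite{Hoeffding}. Parts (b) and (c) follow from Markov's inequality, since
\begin{align*}
\bE\exp(X)&=(1+(e-1)\rho)^m\le\exp(6\eps m),\\
\bE\exp(m\|\mA\vb_j\|_2^2/4)&=2^{m/2}\le\exp(m/2).
\end{align*}

\subsection{Finite Nets for Sparse Signals}
For an integer $k>5s$, let $\cN_k$ be the set of nonzero averages of $k$ vectors taken, with repetition, from
\[
\{{\bf 0},\pm\sqrt s\,\vb_1,\dots,\pm\sqrt s\,\vb_n\}.
\]
This set does not depend on $\mA$.

\textit{Lemma 3 (Maurey's approximation): We have $n\le|\cN_k|\le\exp(3kL)$. If all columns of $\mA$ have $\ell_2$-norm at most $2$, then for every unit vector $\vx\in\cK_{n,s}$ there is $\vz\in\cN_k$ with}
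\begin{equation}
\|\vx-\vz\|_2^2+\|\mA(\vx-\vz)\|_2^2\le5s/k. \label{eq:maurey}
\end{equation}

\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

\section{Random Uniform Tessellations for Sparse Signals}
\label{sec:main}
We first recall \cite[Theorem 4]{THL}. It assumes $0<\delta<1$, $n\ge2m$, $s\ge Cm$, and $m\ge C'\delta^{-4}s\log(n/s)$. It asserts that, with probability at least $1-3\exp(-c'\delta^4m)$,
\begin{equation}
\Big\|\frac{\vx}{\|\vx\|_2}-\frac{\hat\vx}{\|\hat\vx\|_2}\Big\|_2\le\delta+d_{\mA}(\tilde\vx,\hat\vx) \label{eq:printed}
\end{equation}
for all nonzero $\vx,\hat\vx\in\cK_{n,s}$ and all errors with $\|\ve\|_2\le c\delta^3\|\vx\|_2$. Here $d_{\mA}(\tilde\vx,\hat\vx)=d_H(\vy,\sign(\mA\hat\vx))$.

No choice of constants makes this true. Fix $\delta$, take $m$ large, and take $n$ much larger with $s=n-1$. Since $s\log(n/s)\le1$, all hypotheses hold. The conclusion fails in two ways, both with $\ve={\bf0}$.

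\emph{The coefficient.} For $\hat\vx=-\vx$, the left side of \eqref{eq:printed} is $2$ and the right side is at most $1+\delta$, whatever $\mA$ is. The same defect is present in \cite[Theorem 3]{THL}, which is attributed to \cite{PV14}; the Hamming comparison in \cite{PV14} is for the normalized angle $d$. In fact, no coefficient below $\pi$ works for all $\delta$. For a fixed pair at angle $\theta$, Lemma 1 gives $d_{\mA}\to\theta/\pi$ as $m\to\infty$, while the left side is $2\sin(\theta/2)\sim\theta$ as $\theta\to0$.

\emph{The logarithm.} Let $\vh$ be a unit vector in $\ker\mA$ supported on the first $m+1\le s$ coordinates. The vectors $\pm\vh+t\vb_1$ lie in $\cK_{n,s}$ and have identical measurements, yet their directions become opposite as $t\to0$. So the statement fails with any coefficient unless $\log(n/s)$ is kept away from zero. The usual reading $\log(en/s)$ does this, and changes only the constant when $s\le n/2$.

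For $s\le n/2$ and $CC'>1/\log2$, the printed hypotheses contradict each other. We do not rely on this, and we drop both $s\ge Cm$ and $n\ge2m$.

\textit{Theorem 1 (Tessellation of effectively sparse signals): There are absolute constants $C',c,c'>0$ with the following property. Let $0<\delta<1$ and}
\begin{equation}
m\ge C'\delta^{-4}s\log(en/s). \label{eq:m}
\end{equation}
\textit{With probability at least $1-3\exp(-c'\delta^2m)$, for all nonzero $\vx,\hat\vx\in\cK_{n,s}$ and all $\ve\in\bR^m$ with $\|\ve\|_2\le c\delta^{3/2}\|\vx\|_2$, the measurements \eqref{eq:model} satisfy}
\begin{equation}
\big|\theta(\vx,\hat\vx)-\pi\,d_H(\vy,\sign(\mA\hat\vx))\big|\le\delta. \label{eq:main}
\end{equation}
\textit{In particular, if $\ve=\mA\vu$ and $\tilde\vx=\vx+\vu$, then}
\begin{equation}
\Big\|\frac{\vx}{\|\vx\|_2}-\frac{\hat\vx}{\|\hat\vx\|_2}\Big\|_2\le\delta+\pi\,d_{\mA}(\tilde\vx,\hat\vx). \label{eq:cor}
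\end{equation}

\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

Since $\delta^{3/2}\ge\delta^3$ and $\delta^2\ge\delta^4$, Theorem 1 improves on the printed noise level and probability. It also yields \eqref{eq:printed} verbatim for every estimate with $d_{\mA}(\tilde\vx,\hat\vx)\le\delta/5$: apply \eqref{eq:cor} with $\delta/2$ and use $(\pi-1)/5<1/2$.

The exponent $4$ arises as follows. A coarse net with $k\asymp s/\delta^2$ preserves angles, and each of its pairs obeys a tail bound with exponent of order $\delta^2m$. A fine net with $k\asymp s/\delta^3$ makes the residual as small as the noise. This net is larger, but we use it only to count events of probability $O(\delta)$, whose tail exponent is of order $\delta m$. Both union bounds therefore need $m\gtrsim\delta^{-4}sL$.

\section{Conclusions}
\label{sec:con}
We have corrected the tessellation theorem of \cite{THL} and proved it from one sampling lemma and three union bounds. The simplification comes from letting the rounding depend on the measurement matrix, after which the rounding error can be counted as noise.

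\appendices
\section{Proof of Lemma 3}
\label{app:lem}
The set $\cN_k$ contains every $\sqrt s\,\vb_j$. An average is determined by a multiset of size $k$ from $2n+1$ vectors, so
\[
|\cN_k|\le\binom{2n+k}{k}\le\Big(e+\frac{2en}{k}\Big)^k\le\Big(\frac{3en}{s}\Big)^k\le e^{3kL}.
\]

Fix $\mA$ and $\vx$. Let $\vv$ equal $\sqrt s\,\sign([\vx]_j)\vb_j$ with probability $|[\vx]_j|/\sqrt s$ for $j=1,\dots,n$, and ${\bf0}$ otherwise. This is possible because $\|\vx\|_1\le\sqrt s$. Then $\bE\vv=\vx$, and $\|\vv\|_2^2+\|\mA\vv\|_2^2\le5s$ always.

Let $\vz$ be the average of $k$ independent copies of $\vv$. Variances add, so the left side of \eqref{eq:maurey} has expectation at most
\[
\tfrac1k\,\bE\big(\|\vv\|_2^2+\|\mA\vv\|_2^2\big)\le5s/k.
\]
Some outcome $\vz$ therefore satisfies \eqref{eq:maurey}. It is nonzero because $5s/k<1$. \hfill$\square$

\section{Proof of Theorem 1}
\label{app:thm}
Take $C'=36\cdot10^8$, $c=10^{-3}$, and $c'=10^{-4}$. Put
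\[
\eps=\delta/100,\qquad k=\lceil5s/\eps^2\rceil,\qquad l=\lceil5s/\eps^3\rceil.
\]
Then \eqref{eq:m} reads $m\ge36\eps^{-4}sL$. Since $k\le6s/\eps^2$ and $l\le6s/\eps^3$, Lemma 3 gives
\begin{equation}
n\le|\cN_k|\le\exp(\eps^2m/2),\quad|\cN_l|\le\exp(\eps m/2). \label{eq:size}
\end{equation}

\emph{(Step 1) Three union bounds.} Call an index $i$ \emph{unsafe} for a pair $(\vp,\vq)$ if
\[
\sign\ip{\vg_i,\vp}\ne\sign\ip{\vg_i,\vq}\quad\text{or}\quad|\ip{\vg_i,\vq}|\le\eps.
\]
Consider the following events.
\begin{itemize}
\item[$E_1$:] All columns of $\mA$ have $\ell_2$-norm at most $2$.
\item[$E_2$:] $|d_{\mA}(\vp,\vp')-d(\vp,\vp')|\le\eps$ for all $\vp,\vp'\in\cN_k$.
\item[$E_3$:] Every pair $(\vp,\vq)\in\cN_k\times\cN_l$ with $d(\vp,\vq)\le\eps$ and $\|\vq\|_2\ge1/2$ has at most $8\eps m$ unsafe indices.
\end{itemize}
By Lemmas 1, 2(a), and 2(c),
\begin{align*}
\bP\{E_1^c\}&\le n\exp(-m/2),\\
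\bP\{E_2^c\}&\le\tbinom{|\cN_k|}{2}\cdot2\exp(-2\eps^2m).
\end{align*}
For a fixed pair as in $E_3$, the density of $\ip{\vg_i,\vq}$ is at most $2/\sqrt{2\pi}<1$. Together with Lemma 1, this shows that the indices are independently unsafe with probability at most $\eps+2\eps$. Lemma 2(b) gives
\[
\bP\{E_3^c\}\le|\cN_k||\cN_l|\exp(-2\eps m).
\]
By \eqref{eq:size}, each of the three bounds is at most $\exp(-\eps^2m)=\exp(-c'\delta^2m)$. From now on, fix any $\mA$ for which all three events hold.

\emph{(Step 2) Rounding.} We claim that for every unit vector $\vx\in\cK_{n,s}$ and every $\ve$ with $\|\ve\|_2\le\eps^{3/2}$, there is $\vp\in\cN_k$ such that $\vy=\sign(\mA\vx+\ve)$ satisfies
\begin{equation}
d(\vx,\vp)\le\eps/2,\qquad d_H(\vy,\sign(\mA\vp))\le12\eps. \label{eq:round}
\end{equation}
By $E_1$ and Lemma 3, choose $\vp\in\cN_k$ and $\vq\in\cN_l$ with
\[
\|\vx-\vp\|_2\le\eps,\quad\|\vx-\vq\|_2\le\eps,\quad\|\mA(\vx-\vq)\|_2\le\eps^{3/2}.
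\]
By \eqref{eq:angle}, both $d(\vx,\vp)$ and $d(\vx,\vq)$ are at most $\eps/2$. Hence $d(\vp,\vq)\le\eps$. Also $\|\vq\|_2\ge1/2$, so by $E_3$ at most $8\eps m$ indices are unsafe for $(\vp,\vq)$.

Now merge the residual with the noise by setting $\vr=\mA(\vx-\vq)+\ve$. Then
\[
[\vy]_i=\sign\big(\ip{\vg_i,\vq}+\sqrt m\,[\vr]_i\big),\qquad\|\vr\|_2^2\le4\eps^3.
\]
At most $4\eps m$ indices can have $\sqrt m\,|[\vr]_i|>\eps$. Discard these and the unsafe indices. For each remaining $i$ we have $|\ip{\vg_i,\vq}|>\eps\ge\sqrt m\,|[\vr]_i|$, and therefore
\[
[\vy]_i=\sign\ip{\vg_i,\vq}=\sign\ip{\vg_i,\vp}.
\]
This proves \eqref{eq:round}.

\emph{(Step 3) Triangle inequality.} Let $\vx,\hat\vx,\ve$ be as in the theorem. Dividing $\vx$ and $\ve$ by $\|\vx\|_2$, and $\hat\vx$ by $\|\hat\vx\|_2$, changes no sign and no angle. We may thus assume that $\vx$ and $\hat\vx$ are unit vectors and that $\|\ve\|_2\le c\delta^{3/2}=\eps^{3/2}$.

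Apply \eqref{eq:round} to $(\vx,\ve)$ and to $(\hat\vx,{\bf0})$, obtaining $\vp,\hat\vp\in\cN_k$. The triangle inequality and $E_2$ give
\begin{align*}
|d_H(\vy,\sign(\mA\hat\vx))-d_{\mA}(\vp,\hat\vp)|&\le24\eps,\\
|d_{\mA}(\vp,\hat\vp)-d(\vp,\hat\vp)|&\le\eps,\\
|d(\vp,\hat\vp)-d(\vx,\hat\vx)|&\le\eps.
\end{align*}
Adding these and multiplying by $\pi$ yields \eqref{eq:main}, since $26\pi\eps<\delta$. Finally, \eqref{eq:cor} follows because a chord is no longer than its arc. \hfill$\square$

\end{document}
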